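# The Limits of Small-Loss Regret in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the $\sqrt K$ cost of learning a linear Markov decision process over $K$ episodes can be reduced when the losses are small but change over time. Let $L^\star$ be the sum of the optimal values of the episodes. If each loss function is announced before its episode, the minimax regret is $K^{1/3}+(KL^\star)^{1/4}$, up to factors polynomial in the dimension, the horizon and $\log K$. Thus the first-order rate $\sqrt{L^\star}$ of tabular MDPs is unattainable, and regret is polynomial in $K$ even if every episode admits a policy with zero loss. The rate $(KL^\star)^{1/4}$ is also tight under ordinary full feedback, for losses that change only occasionally.

## 1 Introduction

In online reinforcement learning with full feedback, the learner is given the losses and has to estimate only the dynamics. For linear MDPs (Jin et al., 2020), Sherman, Cohen, Koren and Mansour (2023) proved that $\widetilde O(\sqrt K)$ regret is achievable in this setting. Their analysis collects the cost of the unknown dynamics in a *bias* term, which it controls with one least-squares estimator that serves every loss function.

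The rate $\sqrt K$ is optimal in the worst case. The usual next step is a *first-order* bound, in which $K$ is replaced by the total loss of the benchmark, and there are reasons to expect one here. First-order bounds are known for linear MDPs with a fixed reward (Wagenmaker et al., 2022), and the warmup of Sherman et al. is built on such a bound. In tabular MDPs, the cost of unknown dynamics is first-order however the losses change (Lee et al., 2020).

We show that this improvement fails in linear MDPs with changing losses, and we determine the rate that replaces it.

### 1.1 Summary of contributions

We measure regret against the optimal policy of each episode. The losses are either announced in advance, or revealed afterwards and constant on $M$ intervals. With known dynamics the regret would be $0$ in the first case and at most $HM$ in the second, where $H$ is the horizon. Any further regret is therefore the cost of learning the fixed dynamics.

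- **Lower bound.** With $H=2$ and dimension $O(\log K)$, every algorithm has regret $\Omega(K^{1/3}+(KL^\star)^{1/4})$. In a fixed dimension $d$, the regret is at least $K^{1/3-O(1/d)}$ when $L^\star=0$. So no first-order bound holds, whatever its dependence on $d$ and $H$.
- **Matching upper bound.** One algorithm attains $K^{1/3}+(KL^\star)^{1/4}$ in every linear MDP, up to $\mathrm{poly}(d,H,\log K)$ factors and without knowing $L^\star$. To our knowledge, the best previous bound for this problem was $\widetilde O(\sqrt K)$.

For example, under full feedback with $L^\star=\sqrt K$ and $M=K^{1/4}$, the tabular rate is $K^{1/4}$ and the linear rate is $K^{3/8}$. If an algorithm's value estimates are optimistic for each episode's optimum, its bias term dominates its regret. No choice of bonus or warmup can then bring that term below our bound.

Our lower bound uses a benchmark that changes with the loss, and it does not rule out first-order regret against one fixed policy. Our algorithm is not computationally efficient. Like Sherman et al., we assume an oblivious adversary.

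### 1.2 Overview of techniques

The hard instance has $m$ next states, and task $y$ is to avoid state $y$. Each task has two candidate actions, whose probabilities of reaching $y$ differ by $\Delta$. To keep the dimension small, one feature coordinate separates the two candidates of every task. Every episode then carries information about every task.

We mask this information by letting the candidates of the other tasks reach $y$ with probability about $1/m$. Suppose the better candidate never fails. The task's own episodes identify it once $\Delta K/m\gtrsim1$, and the other episodes do so once $K\Delta^2m\gtrsim1$. Neither happens for suitable $m\approx K^{1/3}$ and $\Delta\approx K^{-2/3}$.

For the upper bound, we must estimate quantities $\sum_s u^\top\psi(s)U(s)$ from samples $s_i\sim x_i^\top\psi(\cdot)$, where $U$ is a value function. The estimator $\sum_iZ_i(s_i)$ is unbiased whenever
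$$\sum_iZ_i(s)x_i=U(s)u\qquad\text{for every state }s .$$
Least squares uses solutions of the form $Z_i(s)=c_iU(s)$. We instead solve the equation separately for each $s$.

When possible, we use only episodes $i$ in which $s$ was itself costly. Since losses are small, those episodes rarely reached $s$, so they contribute little variance. A volume argument shows that this is possible for most states.

The resulting coefficients are too complex for a covering argument. We therefore collect data so that no estimator ever influences its own samples.

### 1.3 Additional related work

**Linear MDPs with changing losses.** Zhong and Zhang (2023) obtained $\widetilde O(K^{3/4})$ regret under full feedback. Sherman et al. (2023) improved this to $\widetilde O(\sqrt K)$, and Cassel and Rosenberg (2024) removed their warmup. Efficient $\sqrt K$ algorithms now exist for bandit feedback as well (Liu et al., 2026; Levy et al., 2026). These works use a fixed comparator. Announced tasks were studied by Wu et al. (2021) in tabular MDPs and by Amani et al. (2023) in linear MDPs, both with $\sqrt K$ rates. Gerogiannis et al. (2026) give lower bounds for piecewise-stationary linear MDPs in which the dynamics change too.

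**First-order bounds.** Li et al. (2026) give data-dependent bounds for tabular policy optimization. Wang et al. (2023) give small-loss bounds with function approximation for a fixed loss.

The tabular rate quoted above follows from a standard argument. Plan optimistically over a confidence set of kernels, and let $D_k$ be the Hellinger distance between the planned and true trajectory laws. The square roots of the planned and true values differ by $O(\sqrt H D_k)$, and $\sum_kD_k^2$ is polylogarithmic in $K$. This argument needs pointwise estimates of the kernel, which linear MDPs do not provide.

**Borrowed tools.** Our restriction to well-explored pairs and our epoch schedule follow Sherman et al. (2023) and Cassel and Rosenberg (2024). Separate data for separate accuracy levels is due to Auer (2002), and predictors that may abstain follow Li et al. (2008). We use confidence sets in the style of Zanette et al. (2020), and barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 11 is a bound on online $\ell_1$ sensitivities (cf. Woodruff and Yasuda, 2023). The lower bound uses Assouad's method.

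## 2 Preliminaries

**Episodic linear MDPs.** The state and action sets are finite, and no bound depends on their sizes. Episodes have $H$ steps and start at $s_1$. For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown maps $\psi_h:\mathcal S\to\mathbb R^d$,
$$P_h(s'\mid s,a)=\phi(s,a)^\top\psi_h(s'),\qquad \ell_h^k(s,a)=\phi(s,a)^\top g_{k,h}\in[0,1].$$
Write $\psi_hf=\sum_s\psi_h(s)f(s)$. We use the standard normalization $\|\phi\|\le1$, $\|g_{k,h}\|\le\sqrt d$ and $\|\psi_hf\|\le\sqrt d\|f\|_\infty$. Taking $f$ to be the sign of each coordinate of $\psi_h$ gives
$$\sum_s\|\psi_h(s)\|\le d^{3/2}.\tag{1}$$

**Problem setup.** The losses $\ell^1,\dots,\ell^K$ are fixed before the interaction. In episode $k$ the learner plays a policy $\pi^k$ and observes its trajectory. Under *full feedback*, the protocol of Sherman et al., it sees $\ell^k$ after choosing $\pi^k$. Under *announced losses*, it sees $\ell^k$ first. A loss sequence has $M$ *pieces* if $[K]$ splits into $M$ intervals on each of which it is constant.

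**Learning objective.** Let $V^{k,\pi}$ be the expected total loss of $\pi$ under $\ell^k$, and let $V^{k,\star}=\min_\pi V^{k,\pi}$. Define
$$\mathrm{Reg}=\sum_{k=1}^K\big(V^{k,\pi^k}-V^{k,\star}\big),\qquad L^\star=\sum_{k=1}^KV^{k,\star}.$$
Equivalently, $\mathrm{Reg}$ is the sum over the pieces of the usual regret on each piece.

**Additional notation.** The symbol $\mathsf p$ denotes a quantity bounded by a fixed polynomial in $d$, $H$ and $\log K$, and it may change between occurrences. We write $[z]_I$ for the point of the interval $I$ nearest to $z$. The Euclidean unit ball is $\mathbb B$. For a symmetric convex body $C$, let $\|v\|_C=\min\{t\ge0:v\in tC\}$. For a positive definite matrix $\Lambda$, let $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$.

## 3 Construction, Algorithm and Main Results

**Theorem 1.** *Let $H=2$. The following hold for every algorithm, even one given the whole loss sequence in advance.*

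*(a) Let $K\ge32$, $0\le L\le K/16$ and $d\ge7\log_2K$. There is an instance with $L^\star=L$ and at most $\min\{K^{1/3},\sqrt{K/L}\}$ pieces on which*
$$\mathbb E\,\mathrm{Reg}\ge\tfrac1{256}\max\{K^{1/3},(KL)^{1/4}\}.$$

*(b) Fix $d\ge60$ and let $r=\lfloor d/20\rfloor$. For all large $K$ there is an instance with $L^\star=0$ on which $\mathbb E\,\mathrm{Reg}\ge c_dK^{(r-2)/(3r+2)}$, where $c_d>0$.*

**Theorem 2.** *Let $K\ge8$. With announced losses, Algorithm 1 satisfies, in every linear MDP,*
$$\mathbb E\,\mathrm{Reg}\le\mathsf p\,\big(K^{1/3}+(KL^\star)^{1/4}\big).$$

**Corollary 3.** *Under full feedback with $M$ pieces, the bound of Theorem 2 is achievable with an additional $HM$. Suppose $H\ge2$, $d\ge7\log_2K$, $K^{1/3}\le L\le K/16$ and $\sqrt{K/L}\le M\le(KL)^{1/4}$. Then the minimax regret over instances with at most $M$ pieces and $L^\star\le L$ is $(KL)^{1/4}$, up to a factor $\mathsf p$.*

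### 3.1 The hard instances

Fix integers $q\ge2$ and $r\ge1$. Set
$$T=\{0,\tfrac1{q-1},\dots,1\},\quad Y=T^r,\quad m=q^r,\quad\kappa=(q-1)^{-2},\quad\rho(y,z)=\|y-z\|^2/r .$$
The states are $s_1$, the points of $Y$, and an absorbing state $\bot$.

The actions at $s_1$ are the pairs $(y,b)\in Y\times\{\pm1\}$. For hidden signs $\theta\in\{\pm1\}^Y$, they lead to $z\in Y$ with probability
$$P_\theta(z\mid y,b)=\mu+\Delta\,\mathbb 1\{b\ne\theta_z\}+\frac{\rho(y,z)}{2m},\tag{2}$$
and to $\bot$ otherwise. We will have $m(\mu+\Delta)\le1/4$, so $\bot$ has probability at least $1/4$.

The actions at $z\in Y$ are the pairs $(t,c)\in[r]\times T$ with $c\ne z_t$, and all of them lead to $\bot$. Actions are duplicated so that every state has $2m$ of them.

*Task $y$* charges $(y_t-c)^2$ for action $(t,c)$ at the second step, and nothing elsewhere. At a state $z\ne y$, the learner avoids all loss by naming a coordinate with $y_t\neq z_t$ and taking $c=y_t$. At $z=y$, the smallest loss is $\kappa$. The optimal value of every task is therefore $\kappa\mu$.

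**Lemma 4.** *These instances are linear MDPs in every dimension $d\ge20r$, with features and losses that do not depend on $\theta$.*

The proof is in Appendix A.

### 3.2 Restriction to known pairs

Let $\gamma=K^{-1/6}$, $\beta=C_\beta dH\log(dHK)$ for a large constant $C_\beta$, and $\nu=\gamma^2/\beta^2$. The algorithm runs in epochs. At the start of an epoch it uses all past step-$h$ transitions $(\phi_i,s_i')$ to define
$$\Lambda_h=I+\sum_i\phi_i\phi_i^\top,\qquad\widehat\psi_hf=\Lambda_h^{-1}\sum_i\phi_if(s_i'),\qquad|v|_h=\beta\|v\|_{\Lambda_h^{-1}}.$$

Let $B_h$ be $\Lambda_h^{-1}$ with each entry rounded to the nearest multiple of $\nu/(2d)$. A pair $(s,a)$ is *known* at step $h$ if $\phi^\top B_h\phi\le3\nu/4$. Rounding changes this quadratic form by at most $\nu/4$. Hence known pairs have $|\phi|_h\le\gamma$, and unknown pairs have $\|\phi\|^2_{\Lambda_h^{-1}}>\nu/2$. The epoch ends once $H\lceil2/\nu\rceil$ of its episodes have visited an unknown pair.

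Let $x_h(s,a)=\phi(s,a)$ on known pairs and $x_h(s,a)=0$ otherwise. In the *restricted MDP*, an unknown pair costs nothing and leads to a dead state, where all features, losses and functions of the state are zero. Cutting a real trajectory at its first unknown pair simulates this MDP.

From now on $\mathbb E_\pi$ refers to the restricted MDP. For the current loss $g$, let
$$u_h^\pi=\mathbb E_\pi x_h(s_h,a_h),\qquad J(\pi)=\sum_h g_h^\top u_h^\pi,\qquad J^\circ=\min_\pi J(\pi).$$
Starting from $V_{H+1}=0$, the algorithm computes
$$\hat v_h=\widehat\psi_hV_{h+1},\qquad\bar Q_h=x_h^\top(g_h+\hat v_h),\qquad V_h(s)=\min_a\,[\bar Q_h(s,a)-\gamma]_{[0,H]}.\tag{3}$$

Let $\delta_h=\psi_hV_{h+1}-\hat v_h$ be the unknown regression error. For deterministic $\pi$, let $R_h^\pi(s)=\bar Q_h(s,\pi_h(s))-V_h(s)$. Since $\mathbb E_\pi V_{h+1}(s_{h+1})=(u_h^\pi)^\top\psi_hV_{h+1}$, telescoping gives
$$J(\pi)=V_1(s_1)+\sum_h\mathbb E_\pi R_h^\pi(s_h)+\sum_h(u_h^\pi)^\top\delta_h.\tag{4}$$

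Let $\Pi$ consist of the policies $\pi_h(s)=\arg\min_ax_h(s,a)^\top w_h$, with fixed tie-breaking. Here each $w_h$ ranges over a $1/(2HK)$-net of the ball of radius $\sqrt dH$, so $\log|\Pi|\le\mathsf p$. The initial candidates for the current loss are
$$\Pi_0=\{\pi\in\Pi:\|R_h^\pi\|_\infty\le4H\gamma\text{ for all }h\}.$$

**Lemma 5 (Good epochs).** *There are at most $\mathsf p$ epochs, and at most $\mathsf pK^{1/3}$ episodes visit an unknown pair. With probability at least $1-1/K$ every epoch is good. Goodness is determined by the data at the start of the epoch, and it implies the following for every loss:*

1. *$|v^\top\delta_h|\le|v|_h$ for all $v$ and $h$.*
2. *$\mathbb E_\pi V_{h+1}(s_{h+1})\le J(\pi)$ for all $\pi$ and $h$.*
3. *$\Pi_0$ contains a policy $\pi^\circ$ with $J(\pi^\circ)\le J^\circ+1/K$.*

The proof is in Appendix A.

### 3.3 Estimation modules

A *module* receives an input in some of the episodes. It either *claims* the episode, choosing the policy and observing the trajectory, or *answers* and learns nothing more about that episode. The next two lemmas concern input sequences of length at most $K$ that are fixed in advance.

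**Lemma 6 (Coarse module).** *Let $\zeta>0$. Suppose each input is a set of at most $(dH+1)|\Pi|$ pairs $(\pi,f)$, where $\pi\in\Pi$ and $f_h:\mathcal S\to[-1,1]$. There is a module that plays only policies from its input and claims at most $1+\mathsf p/\zeta^2$ episodes in expectation. With probability at least $1-1/K$, all its answers give $\sum_h\mathbb E_\pi f_h(s_h)$ to within $\zeta$ for every input pair.*

This lemma uses standard tools and is proved in Appendix A. For the next one, let $\eta=1/(14dH^2\beta K)$ and fix an $\eta$-net $\mathcal N\subset\mathbb B$ with $\log|\mathcal N|\le\mathsf p$.

**Lemma 7 (Fine module).** *Let $0<\alpha\le\mu\le1$. Suppose each input consists of*

- *policies $\pi_1,\dots,\pi_n$, where $n\le dH$;*
- *functions $U_{h+1}:\mathcal S\to[0,1]$ with $\mathbb E_{\pi_t}U_{h+1}(s_{h+1})\le\mu$ for all $t,h$;*
- *sets $\mathcal U_{t,h}\subseteq\mathcal N$, each containing a point within distance $\eta$ of $u_h^{\pi_t}$.*

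*There is a module that plays only policies from its input and claims at most $\mathsf p\sqrt\mu/\alpha^2$ episodes in expectation. An answer consists of a vector $u_{t,h}\in\mathcal U_{t,h}$ and a number $W_{t,h}$ for each $t,h$. With probability at least $1-1/K$, all answers satisfy $|W_{t,h}-u_{t,h}^\top\psi_hU_{h+1}|\le\alpha$.*

The factor $\sqrt\mu$ determines our rate. In its place, ordinary least squares would give $1$, and a first-order bound would need $\mu$.

**Algorithm 1.** The *levels* are $\epsilon=H/2,H/4,\dots$, ending with the first value that is at most $K^{-2/3}$. Every level thus satisfies $\epsilon\ge K^{-2/3}/2\ge1/K$. At level $\epsilon$, set
$$\xi=\frac{\epsilon}{14dH^2},\qquad\zeta=\frac{\xi}{\sqrt d\,\gamma},\qquad\alpha=\frac{\epsilon}{2dH^3}.$$
Each epoch starts with fresh modules. Each level has one coarse module, and one fine module with parameters $(\alpha,\min\{\mu,1\})$ for every $\mu\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap[0,9H]$.

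In each episode, compute (3) and set $\mathcal C=\Pi_0$ and $\widehat J\equiv0$. If $\Pi_0$ is empty, play any policy. Otherwise go through the levels in order, stopping as soon as a module claims the episode.

1. Let $j=\min_{\mathcal C}\widehat J$. Remove from $\mathcal C$ every $\pi$ with $\widehat J(\pi)>j+5\epsilon$. Let $\mu$ be the smallest available value that is at least $j+7\epsilon$.
2. For each $\pi\in\mathcal C$, submit to the coarse module the function $R^\pi/(4H\gamma)$. For each $h$, also submit every coordinate of $(\beta/\gamma)\Lambda_h^{-1/2}x_h(s,\pi_h(s))$, taken as zero at the other steps. Undoing these scalings gives estimates $\widehat R^\pi$ of $\sum_h\mathbb E_\pi R_h^\pi$ and $\hat u_h^\pi$ of $u_h^\pi$.
3. Choose a barycentric spanner $\pi_1,\dots,\pi_n\in\mathcal C$ of the vectors $\hat u^\pi=(\hat u_h^\pi)_h\in\mathbb R^{dH}$. That is, $n\le dH$ and $\hat u^\pi=\sum_tb_t^\pi\hat u^{\pi_t}$ with $|b_t^\pi|\le1$ for all $\pi\in\mathcal C$.
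4. Submit these policies to the fine module of $\mu$, together with $U_{h+1}=V_{h+1}/H$ and $\mathcal U_{t,h}=\{u\in\mathcal N:|u-\hat u_h^{\pi_t}|_h\le2\xi\}$.
5. For $\pi\in\mathcal C$, set
$$\widehat J(\pi)=\Big[V_1(s_1)+\widehat R^\pi+\sum_{t,h}b_t^\pi\big(HW_{t,h}-u_{t,h}^\top\hat v_h\big)\Big]_{[0,H]}.$$

If no module claims the episode, play a minimizer of $\widehat J$ over $\mathcal C$.

## 4 Proofs of Main Theorems

### 4.1 The lower bound

**Lemma 8.** *Suppose $\Gamma\ge4$ satisfies $\sum_{z\ne y}1/\rho(y,z)\le\Gamma m$ for every $y$. Let $\lambda\ge0$ and $\bar\lambda=\max\{\lambda,m\}$, and assume $\Gamma m^2\bar\lambda\le K$. For every algorithm, some instance of Section 3.1 with $m$ pieces has $L^\star=\kappa\lambda$ and*
$$\mathbb E\,\mathrm{Reg}\ge\kappa\sqrt{m\bar\lambda}/64 .$$

*Proof.* Set $\mu=\lambda/K$ and $\Delta=\sqrt{m\bar\lambda}/(8K)$. Then $m(\mu+\Delta)\le9m\bar\lambda/(8K)\le1/4$, as required. Present the tasks in a fixed order, each for at least $\lfloor K/m\rfloor$ consecutive episodes. This gives $L^\star=\kappa\lambda$.

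Let $\mathbb P_\theta$ be the law of the whole interaction. Let $\mathbb P_\theta^z$ be its law when the indicator in (2) is replaced by $1/2$ for the single next state $z$, with $\bot$ absorbing the difference. The law $\mathbb P_\theta^z$ does not depend on $\theta_z$.

Under any action $(y,b)$, the two transition laws differ by $\Delta/2$ at $z$ and at $\bot$, and agree elsewhere. Their KL divergence is at most their $\chi^2$ divergence, which is at most
$$\frac{\Delta^2}4\left(\frac1{\mu+\Delta/2+\rho(y,z)/(2m)}+4\right).$$
We sum over $z$, treating $z=y$ separately. The resulting bound does not depend on the action, so the chain rule gives
$$\frac1m\sum_z\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\theta^z)\le\frac{K\Delta^2}{4m}\left(\frac1{\mu+\Delta/2}+2\Gamma m^2+4m\right)\le\frac1{16}+\frac3{256}<\frac18 .$$
Here we used $K(\mu+\Delta/2)\ge\lambda+m/16\ge\bar\lambda/16$ and $4m\le\Gamma m^2$. By the inequalities of Pinsker and Jensen, $\frac1m\sum_z\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta^z)\le1/4$.

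Now draw $\theta$ uniformly, and let $b_k$ be the sign played in an episode $k$ of task $z$. Since $\mathbb P^z_\theta$ does not depend on $\theta_z$,
$$\Pr(b_k\ne\theta_z)\ge\tfrac12-\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_\theta^z).$$
By (2), the expected regret of this episode is at least $\kappa\Delta\Pr(b_k\ne\theta_z)$. Summing over $\lfloor K/m\rfloor$ episodes of each task gives average regret at least $\kappa\Delta m\lfloor K/m\rfloor/4\ge\kappa\Delta K/8$. Some $\theta$ attains this average. ∎

*Proof of Theorem 1.* For (a), take $q=2$, so that $\kappa=1$. We may take $\Gamma=4$, because
$$\sum_{z\ne y}\frac1{\rho(y,z)}=\sum_{t=1}^r\binom rt\frac rt\le2r\sum_{t=1}^r\binom rt\frac1{t+1}\le4m.$$
Let $m_0=\min\{(K/4)^{1/3},\sqrt{K/(4L)}\}$. Then $m_0\ge2$ and $m_0^2\max\{L,m_0\}=K/4$. Let $m$ be the largest power of two that is at most $m_0$, so that $20r\le7\log_2K$. Lemma 8 with $\lambda=L$ gives
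$$\mathbb E\,\mathrm{Reg}\ge\frac1{128}\sqrt{\frac K{4m_0}}\ge\frac1{256}\max\{K^{1/3},(KL)^{1/4}\}.$$

For (b), take $\lambda=0$ and $\Gamma=rq^2$, with $q$ the largest integer such that $rq^{3r+2}\le K$. Lemma 8 gives regret at least $q^{r-2}/64$. ∎

### 4.2 The fine module

*Proof of Lemma 7.* We first build a *sampler*, which may also *pass* an input on without claiming or answering it. We then chain several samplers. Set
$$D=dH\big(1+2d\log(1+K)\big),\qquad\iota=\log\big(2K^2H|\mathcal N|(2+\log_2K)\big),$$
$$\tau_1=\frac{\alpha^2}{72\,\iota HD\mu},\qquad\tau_0=\sqrt\mu\,\tau_1,\qquad B=\frac{4HD}{\tau_0}.$$
Since $\alpha\le\mu\le1$, we have $\tau_0\le\tau_1\le\min\{\alpha/(6\iota),\,\alpha/(3d^{3/2})\}$ and $1\le B\le\mathsf p\sqrt\mu/\alpha^2$.

**The sampler.** A sampler of rate $p$ claims each input independently with probability $p$, and then plays a uniformly random one of $\pi_1,\dots,\pi_n$.

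Fix a step $h$ and omit it from the notation. Let $U_k$ be the function in input $k$. For a claimed input $i$, let $x_i$ be the restricted feature observed at this step and $s_i$ the next state. With sums over the claimed $i<k$, define the Minkowski sums
$$C_k=\mathbb B+\sum_i[-x_i,x_i],\qquad C_k(s)=\mathbb B+\sum_iU_i(s)[-x_i,x_i],$$
and let $\sigma_k(u,s)=\|U_k(s)u\|_{C_k(s)}$.

Consider $u\in\mathcal N$ with $\|u\|_{C_k}\le\tau_0$. Write $u=e+\sum_ic_ix_i$ with $\|e\|,|c_i|\le\tau_0$. For each state $s$, define $Z_i(s)$ as follows.

- If $\sigma_k(u,s)\le\tau_1$, write $U_k(s)u=e(s)+\sum_ic_i(s)U_i(s)x_i$ with $\|e(s)\|,|c_i(s)|\le\sigma_k(u,s)$. Set $Z_i(s)=c_i(s)U_i(s)$.
- Otherwise, set $Z_i(s)=c_iU_k(s)$.

The representations are chosen by a fixed rule that does not use the next states $s_i$. In both cases,
$$|Z_i(s)|\le\tau_1,\qquad\Big\|\sum_iZ_i(s)x_i-U_k(s)u\Big\|\le\tau_1,\tag{5}$$
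$$Z_i(s)^2\le\tau_1\big(U_i(s)+\mu\big)\,\sigma_k(u,s).\tag{6}$$
For (6) in the second case, note that $Z_i(s)^2\le\tau_0^2=\mu\tau_1^2\le\mu\tau_1\sigma_k(u,s)$.

Call $u$ *certified* if
$$\|u\|_{C_k}\le\tau_0\qquad\text{and}\qquad\sum_iZ_i(s_i)^2\le\frac{\alpha^2}{9\iota}.\tag{7}$$
On an unclaimed input, the sampler answers if every $\mathcal U_{t,h}$ contains a certified vector. It returns one such vector from each set, along with $W=\sum_iZ_i(s_i)$. Otherwise it passes.

**Accuracy.** The sampler's choices of policy do not depend on its observations. Condition on its coins and on the features $x_i$ at this step. The functions $Z_i$ are then fixed, and the states $s_i$ are independent. Moreover,
$$\mathbb EW=\sum_s\Big(\sum_iZ_i(s)x_i\Big)^{\!\top}\psi(s).$$
By (1) and (5), this is within $\tau_1d^{3/2}\le\alpha/3$ of $u^\top\psi U_k$.

Apply Lemma 12 with $\lambda=3\iota/\alpha$. Except with probability $2e^{-\iota}$,
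$$|W-\mathbb EW|\le\frac{3\iota}\alpha\sum_iZ_i(s_i)^2+\frac\alpha3 .$$
On this event, if $u$ is certified then the total error is at most $\alpha$. A union bound over $k$, $h$ and $u$ shows that the sampler errs with probability at most $1/(K(2+\log_2K))$.

**Number of passes.** Suppose the sampler receives $N$ inputs. Let $\bar u_{k,t}$ be a point of the $t$-th set of input $k$ within distance $\eta$ of the true mean feature. Let $\mathcal F_k$ be the sampler's history before input $k$, and let $s$ be any $\mathcal F_k$-measurable state. By convexity of norms and the inclusion $\mathbb B\subseteq C_k(s)$,
$$\sum_t\sigma_k(\bar u_{k,t},s)\le dH\eta+\frac{dH}p\,\mathbb E\Big[\mathbb 1\{k\text{ claimed}\}\,\|U_k(s)x_k\|_{C_k(s)}\;\Big|\;\mathcal F_k\Big].$$
By Lemma 11, the norms on the right sum to at most $2d\log(1+K)$ over the claimed inputs. This holds for every $s$ and on every sample path. Since $K\eta\le1$, for each claimed $i$ we obtain
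$$\mathbb E\Big[\sum_{k>i}\sum_t\sigma_k(\bar u_{k,t},s_i)\;\Big|\;\mathcal F_{i+1}\Big]\le\frac Dp.\tag{8}$$

The same argument gives $\mathbb E\sum_{k,t}\|\bar u_{k,t}\|_{C_k}\le D/p$. So in expectation at most $D/(p\tau_0)$ of the vectors $\bar u_{k,t}$ fail the first test in (7).

For the second test, the assumption on the inputs gives
$$\mathbb E\sum_{i\text{ claimed}}\big(U_i(s_i)+\mu\big)\le2pN\mu .$$
Combining this with (6) and (8), the expected number of vectors that meet the first test and fail the second is at most
$$\frac{9\iota}{\alpha^2}\cdot\tau_1\cdot\frac Dp\cdot2pN\mu=\frac N{4H}.$$
Summing over the $H$ steps, the expected number of passes is at most $N/4+B/(4p)$.

**Chaining the samplers.** Use independent samplers $j=0,\dots,\lceil\log_2K\rceil$ with rates $p_j=\min\{1,2^jB/K\}$. Each receives the inputs passed by its predecessor. Conditional on the earlier samplers, its input sequence is fixed, so the bounds above apply.

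Let $N_j$ be the number of inputs that reach sampler $j$. We claim that $\mathbb EN_j\le2^{-j}K$, which holds for $j=0$. If $p_j=1$ then $N_{j+1}=0$. Otherwise, by induction,
$$\mathbb EN_{j+1}\le\frac{2^{-j}K}4+\frac B{4p_j}=2^{-j-1}K.$$
Thus each sampler claims at most $B$ episodes in expectation. The last has rate $1$ and never passes. Summing the claims and the error probabilities over the samplers proves the lemma. ∎

### 4.3 The upper bound

*Proof of Theorem 2.* Write $J_k$ and $J_k^\circ$ for the restricted values in episode $k$. Losses are nonnegative, so $J_k^\circ\le V^{k,\star}$. Also,
$$V^{k,\pi^k}\le J_k(\pi^k)+H\Pr(\pi^k\text{ visits an unknown pair}).$$
By Lemma 5, unknown pairs and bad epochs contribute at most $\mathsf pK^{1/3}$ to the expected regret. There are at most $\mathsf p$ epochs. It therefore suffices to bound $\mathbb E\sum_k(J_k(\pi^k)-J_k^\circ)$ within one good epoch, conditional on the history at its start. The summands are nonnegative, so we may let this epoch run until episode $K$.

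**Independence.** For every module, episode and policy, draw an independent trajectory in advance, and reveal it if that module plays that policy in that episode. This does not change the law of the interaction.

The losses are fixed, and each module sees only the trajectories it claims. Hence its entire input sequence is determined by the randomness of the modules that precede it in Algorithm 1. Lemmas 6 and 7 apply conditionally on that randomness.

**Elimination.** Suppose no earlier module has erred. We show that an episode enters level $\epsilon$ with $\pi^\circ\in\mathcal C$ and $|\widehat J-J|\le2\epsilon$ on $\mathcal C$. This is true at the first level, where $2\epsilon=H$.

Assume it holds at level $\epsilon$. Then $J^\circ-2\epsilon\le j\le\widehat J(\pi^\circ)\le J^\circ+3\epsilon$, so $\pi^\circ$ survives step 1. Every survivor satisfies
$$J(\pi)\le j+7\epsilon\le\min\{\mu,\,J^\circ+10\epsilon\},\qquad\text{and}\qquad\mu\le2(J^\circ+10\epsilon).\tag{9}$$

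A correct coarse answer estimates $\sum_h\mathbb E_\pi R_h^\pi$ to within $4H\xi$ and gives $|\hat u_h^\pi-u_h^\pi|_h\le\xi$. Since $\beta\eta\le\xi$, the net point nearest to $u_h^{\pi_t}$ lies in $\mathcal U_{t,h}$. Together with Lemma 5(2) and (9), this verifies the assumptions of Lemma 7.

Suppose the fine answer is also correct. By Lemma 5(1), $HW_{t,h}-u_{t,h}^\top\hat v_h$ is within $H\alpha+2\xi$ of $(\hat u_h^{\pi_t})^\top\delta_h$. The spanner identity and (4) then give
$$|\widehat J(\pi)-J(\pi)|\le4H\xi+H\big(dH(H\alpha+2\xi)+\xi\big)\le dH^3\alpha+7dH^2\xi=\epsilon .$$
This is the claim for the next level.

There are at most $\mathsf p$ modules, so one of them errs with probability at most $\mathsf p/K$. This contributes at most $\mathsf p$ to the expected regret. Below, each module's claims are counted on the event that no earlier module errs. By (9), each such claim at level $\epsilon$ costs at most $10\epsilon$.

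**Coarse claims.** Their expected cost at level $\epsilon$ is at most
$$10\epsilon\big(1+\mathsf p\gamma^2/\epsilon^2\big)\le\mathsf pK^{1/3}.$$

**Fine claims.** Fix $\epsilon$ and $\mu$. If $\mu\le40\epsilon$, the expected cost is at most $\mathsf p\sqrt\mu/\epsilon\le\mathsf p\,\epsilon^{-1/2}\le\mathsf pK^{1/3}$.

If $\mu>40\epsilon$, then (9) shows that every episode reaching this module has $V^{k,\star}\ge\mu/4$. The number of such episodes is at most
$$N_\mu=\min\{K,4L^\star/\mu\}\le2\sqrt{KL^\star/\mu}.$$
The expected cost is therefore at most
$$10\epsilon\min\Big\{N_\mu,\frac{\mathsf p\sqrt\mu}{\epsilon^2}\Big\}\le\mathsf p\sqrt{N_\mu\sqrt\mu}\le\mathsf p\,(KL^\star)^{1/4}.$$

**Concluding the proof.** In an unclaimed episode, the final estimates have error at most $K^{-2/3}$ and $\pi^\circ$ is still a candidate. Such an episode costs at most $3K^{-2/3}$. Summing over these episodes and over all modules proves the theorem. ∎

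*Proof of Corollary 3.* Run Algorithm 1 with $\ell^{k-1}$ announced in episode $k$, where $\ell^0=0$. The shifted sequence has total optimal loss at most $L^\star$. It differs from the true sequence in at most $M$ episodes, each of which costs at most $H$. In the stated range, both $M$ and $K^{1/3}$ are at most $(KL)^{1/4}$. The matching lower bound is Theorem 1(a), padded with zero-loss steps if $H>2$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 4

We use disjoint blocks of coordinates, $4r+4$ in total, and pad with zeros.

- The pair $(s_1,(y,b))$ has feature $\frac12(y/\sqrt r,\ \|y\|^2/r,\ 1,\ b)$.
- The pair $(z,(t,c))$ has feature $(1,c,c^2)/\sqrt3$ in the $t$-th of $r$ further blocks.
- The state $\bot$ has its own unit vector.

All features have norm at most $1$. Task $y$ has $g_1=0$, and $g_2$ equals $\sqrt3(y_t^2,-2y_t,1)$ in block $t$. Hence $\|g_2\|^2\le18r$.

In (2), the coefficients of $y_t/\sqrt r$, $\|y\|^2/r$, $1$ and $b$ are, respectively,
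$$-\frac{z_t}{m\sqrt r},\qquad\frac1{2m},\qquad\mu+\frac\Delta2+\frac{\|z\|^2}{2mr},\qquad-\frac{\Delta\theta_z}2.$$
Extend these measures to $\bot$ so that the third has total mass $1$ and the others have total mass $0$. Their $\ell_1$ norms are at most $1/\sqrt r$, $1$, $1$ and $1$, since $z_t$ averages to $1/2$. Multiply them by $2$ to obtain the first block of $\psi$.

In each of the next $r$ blocks, give the first coordinate mass $\sqrt3$ at $\bot$ and set the other two to zero. Give the last coordinate mass $1$ at $\bot$. This defines valid transitions at every step, with
$$\|\psi f\|^2\le(16+3r+1)\|f\|_\infty^2\le20r\|f\|_\infty^2 .\qquad∎$$

### A.2 Proof of Lemma 5

In a completed epoch, some step $h$ sees at least $2/\nu$ unknown pairs. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the determinant of $\Lambda_h$ at least doubles. As $\prod_h\det\Lambda_h\le(1+K)^{dH}$, there are at most $1+dH\log_2(1+K)$ epochs. Each has at most $H\lceil2\beta^2K^{1/3}\rceil$ episodes with an unknown pair.

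Every $V_h$ in (3) has the form $s\mapsto\min_a[x(s,a)^\top w-\gamma]_{[0,H]}$. Here $\|w\|\le\sqrt d+HK$, and $x$ is determined by one of at most $(1+8d/\nu)^{d^2}$ rounded matrices. This class is fixed in advance and is $1$-Lipschitz in $w$. It therefore has a $1/K$-cover of logarithmic size $O(d^2\log(dHK\beta))$.

Call an epoch *good* if $\|(\widehat\psi_h-\psi_h)f\|_{\Lambda_h}\le\beta$ for all $h$ and all $f$ in this class. For large enough $C_\beta$, Lemma 9 shows that all epochs are good with probability at least $1-1/K$. Claim 1 follows from the Cauchy–Schwarz inequality.

Let $V_h^\circ$ and $Q_h^\circ=x_h^\top w_h^\circ$ be the optimal value functions of the restricted MDP. Here $w_h^\circ=g_h+\psi_hV_{h+1}^\circ$ has norm at most $\sqrt dH$. We show by backward induction that
$$0\le V_h^\circ-V_h\le2(H-h+1)\gamma .$$
Given this at step $h+1$, claim 1 and $|x_h|_h\le\gamma$ yield
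$$\bar Q_h-Q_h^\circ=-x_h^\top\delta_h-x_h^\top\psi_h(V_{h+1}^\circ-V_{h+1})\in[-\gamma-2(H-h)\gamma,\ \gamma].$$
Subtracting $\gamma$, clipping and minimizing over actions gives the statement at step $h$, because $Q^\circ_h\in[0,H]$. Claim 2 follows, since $\mathbb E_\pi V^\circ_{h+1}(s_{h+1})\le J(\pi)$.

Let $\pi^\circ$ be greedy for the net points nearest to the vectors $w_h^\circ$. Then $0\le Q_h^\circ(s,\pi_h^\circ(s))-V_h^\circ(s)\le1/(HK)$, so $J(\pi^\circ)\le J^\circ+1/K$. With the two displays above, this also gives $|R_h^{\pi^\circ}|\le4H\gamma$, which proves claim 3. ∎

### A.3 Proof of Lemma 6

Let $\Sigma_h$ and $\widetilde\psi_h$ be the regularized Gram matrix and the least-squares operator formed from the restricted features of the module's own episodes. For an input pair $(\pi,f)$ and vectors $v=(v_h)_h$ with $\|v_h\|\le\sqrt dH$, put
$$F_h^v(s)=\big[f_h(s)+x_h(s,\pi_h(s))^\top v_h\big]_{[-H,H]},\qquad F^v_{H+1}=0.$$
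There are at most $K(dH+1)|\Pi|$ input pairs, and they are fixed in advance. By Lemma 9, for some $\beta'\le\mathsf p$ and with probability at least $1-1/K$,
$$\|(\widetilde\psi_h-\psi_h)F_{h+1}^v\|_{\Sigma_h}\le\beta'\quad\text{at all times, for all pairs, }h\text{ and }v.\tag{10}$$

Call $v$ *plausible* if $\|v_h-\widetilde\psi_hF_{h+1}^v\|_{\Sigma_h}\le\beta'$ for all $h$. If some input pair has two plausible values of $F_1^v(s_1)$ more than $\zeta$ apart, the module claims the episode and plays that pair's policy. Otherwise it returns any plausible value for each pair, or zero if there is none.

Let $F_h$ be the true value functions of $(\pi,f)$. Under (10), the choice $v_h=\psi_hF_{h+1}$ is plausible and gives $F^v=F$. All answers are therefore accurate.

Under (10), every plausible $v$ also satisfies
$$|F_h^v-F_h|\le2\beta'\|x_h\|_{\Sigma_h^{-1}}+x_h^\top\psi_h|F^v_{h+1}-F_{h+1}|.$$
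Unrolling this inequality, a claim implies $\sum_h\mathbb E_\pi\|x_h\|_{\Sigma_h^{-1}}\ge\zeta/(4\beta')$, and hence
$$\sum_h\mathbb E_\pi\|x_h\|^2_{\Sigma_h^{-1}}\ge\frac{\zeta^2}{16H\beta'^2}.$$
By Lemma 10, the realized squared norms sum to at most $2dH\log(1+K)$. So the expected number of claims satisfying the last display is at most $\mathsf p/\zeta^2$. Other claims occur only when (10) fails, and they contribute at most $1$ in expectation. ∎

## B Auxiliary Lemmas

In the next two lemmas, $\|x_i\|\le1$ and $\Lambda_n=I+\sum_{i\le n}x_ix_i^\top$.

**Lemma 9 (Jin et al., 2020, Lemma D.4).** *Let $(x_i,s_i)_{i\le K}$ be an adapted sequence in which $s_i\sim x_i^\top\psi$, given the past and $x_i$, whenever $x_i\ne0$. Let $\mathcal G$ be a fixed class of functions bounded by $H$, with a sup-norm $1/K$-cover of size $N$. With probability at least $1-\delta$, for all $n\le K$ and $f\in\mathcal G$,*
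$$\Big\|\Lambda_n^{-1}\sum_{i\le n}x_if(s_i)-\psi f\Big\|_{\Lambda_n}\le CH\sqrt{d\log(1+K)+\log(N/\delta)},$$
*where $C$ is an absolute constant.*

The cited lemma bounds the martingale part. Regularization adds $\|\psi f\|_{\Lambda_n^{-1}}\le\sqrt dH$.

**Lemma 10 (Lattimore and Szepesvári, 2020, Lemma 19.4).** *We have $\sum_{i\le K}\|x_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\log(1+K)$.*

**Lemma 11.** *Let $v_1,\dots,v_n\in\mathbb B$ with $n\le K$. Set $C_0=\mathbb B$ and $C_i=C_{i-1}+[-v_i,v_i]$. Then $\sum_i\|v_i\|_{C_{i-1}}\le2d\log(1+K)$.*

*Proof.* Let $C$ be a symmetric convex body and $v\neq0$. If $y$ and $y+tv$ lie in $C$, then so does $tv/2$. Thus every chord of $C$ parallel to $v$ has length at most $2\|v\|/\|v\|_C$. Adding $[-v,v]$ lengthens each such chord by $2\|v\|$, so it multiplies the volume by at least $1+\|v\|_C$.

Since $C_n\subseteq(1+K)\mathbb B$, we get $\sum_i\log(1+\|v_i\|_{C_{i-1}})\le d\log(1+K)$. Finally, $\|v_i\|_{C_{i-1}}\le1$, and $t\le2\log(1+t)$ on $[0,1]$. ∎

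**Lemma 12.** *Let $X_i$ be independent with $|X_i|\le1/(2\lambda)$. With probability at least $1-2e^{-\iota}$,*
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\lambda\sum_iX_i^2+\iota/\lambda .$$

*Proof.* The standard inequality $e^{t-t^2}\le1+t$ holds for $|t|\le1/2$. It gives $\mathbb E\exp(\pm\lambda X_i-\lambda^2X_i^2)\le\exp(\pm\lambda\mathbb EX_i)$. Multiply over $i$ and apply Markov's inequality for each sign. ∎
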